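# The Feedback Cost of Subspace Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how well users can be grouped by channel covariance when each sends a single message of limited length. We consider two equiprobable zero-mean Gaussian classes with covariances $I_p\pm\Delta$, where $\operatorname{tr}\Delta^2$ is of order $\sqrt p$. The number of users is proportional to $p$, and each holds a fixed number of observations. For $R$ bits per observed entry, we obtain the exact asymptotic minimax error over all non-interactive encoders and all decoders. Below $0.906$ bits per entry, the error depends on the message length but not on the number of observations. If only the total number of bits is constrained, we obtain a different sharp threshold, reached by silencing users until the others have at least $1.686$ bits per entry. The lower bounds rest on a structure theorem for what an arbitrary quantizer of a Gaussian vector $x$ retains about $xx^{\mathsf T}$.**

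## I. Introduction

Grouping users with similar channel covariances is a basic step of scheduling in massive MIMO systems [1]. Building on [2], Couillet and Kammoun [3] showed that this does not require estimating the covariances. Their kernel spectral method separates classes whose covariances lie at squared Frobenius distance of order $\sqrt p$ in dimension $p$, above an explicit phase transition (see also [4]). It takes exact channel vectors as input. In a frequency-division system, however, the users measure the channels and report them in bits. One may therefore ask how far the method can be improved, both in accuracy and in the amount of feedback it consumes.

The closest result we know is due to Ordentlich and Polyanskiy [5]. They found the optimal distortion for the *inner product* of two separately quantized Gaussian vectors, including a critical rate of $0.906$ bits below which coordinates should be discarded. Bounds on the Fisher information of quantized samples give estimation rates up to constants [6]. One-bit clustering of classes with different *means* is studied in [7], and the reconstruction of Gaussian-mixture channels in [8].

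These results do not settle our question, because the class information here is carried by $xx^{\mathsf T}$. This matrix has order $p^2$ entries, while the message has order $p$ bits. An encoder need not approximate $x$ at all: it may describe quadratic forms, or use a codebook with unusual fourth moments. Our main technical result shows that such strategies bring no asymptotic gain. We combine it with a cavity argument valid for arbitrary user-dependent encoders, and with a matching scheme, to obtain the exact minimax error.

## II. Main Results

We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and tensors.

Let $y_1,\dots,y_n$ be independent uniform signs. User $i$ observes $x_i=(x_i^{(1)},\dots,x_i^{(T)})\in\mathbb R^N$, with $N=Tp$. Given the signs, all blocks are independent and
$$x_i^{(t)}\sim\mathcal N(0,I_p+y_i\Delta).$$

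**Assumption 1 (Growth Rate):** As $p\to\infty$, $T$ is fixed and $n/p\to c_0\in(0,\infty)$. The unknown symmetric matrices $\Delta=\Delta_p$ satisfy
$$\operatorname{tr}\Delta=0,\qquad\|\Delta\|\le1,\qquad|\Delta|^2/\sqrt p\to\theta\in(0,\infty).$$
We call such a sequence *admissible* and set $\lambda=c_0T^2\theta^2/2$.

Up to scaling, this is the model of [3] with two balanced classes and average covariance $I_p$. For $T=1$, the spectral transition found there is at $\lambda=1$.

**Assumption 2 (Feedback):** User $i$ sends one message $M_i$ taking at most $2^{R_iN}$ values. It is an arbitrary function of $x_i$, of private randomness, and of randomness shared by all parties. The decoder maps the messages and the shared randomness to $\hat y\in\{\pm1\}^n$. The scheme may depend on every parameter except $\Delta$.

Performance is measured by
$$\mathrm{err}=\min_{\varsigma=\pm1}\tfrac1n\#\{i:\hat y_i\ne\varsigma y_i\}.$$

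For $k=2,4$, define
$$\phi_k(R)=\max_{0<\alpha\le1}\alpha\,(1-4^{-R/\alpha})^k .$$
Since $(1-4^{-R})^k$ is first convex and then concave, $\phi_k$ is its least concave majorant. It is linear up to the positive root $R_k^*$ of $4^R=1+kR\ln4$, and equals $(1-4^{-R})^k$ beyond. Numerically, $R_2^*\approx0.906$ and $R_4^*\approx1.686$. The distortion function of [5] is $1-\phi_2$.

Let $G\sim\mathcal N(0,1)$, $Q(t)=\mathrm P(G>t)$ and
$$F(s)=\mathrm E\tanh(s+\sqrt sG)=\mathrm E\tanh^2(s+\sqrt sG).$$
The function $F$ is increasing and strictly concave, with $F(0)=0$ and $F'(0)=1$ [9]. Hence the largest root $s_*(\Lambda)$ of $s=\Lambda F(s)$ is continuous in $\Lambda$ and vanishes exactly when $\Lambda\le1$. Put $\mathcal E(\Lambda)=Q(\sqrt{s_*(\Lambda)})$.

**Theorem 1 (Exact Error at Equal Rates):** Let Assumptions 1–2 hold with all $R_i=R>0$.

(i) For every scheme, there is an admissible sequence along which
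$$\liminf\mathrm E[\mathrm{err}]\ge\mathcal E\big(\lambda\phi_2(R)^2\big).$$

(ii) For every $\eta>0$, there is a scheme such that, along every admissible sequence,
$$\limsup\mathrm E[\mathrm{err}]\le\mathcal E\big(\lambda\phi_2(R)^2\big)+\eta.$$

In particular, the minimax error is below $1/2$ if and only if $\lambda\phi_2(R)^2>1$. As $\phi_2^2$ is not concave, sharing the bits equally need not be best. The next result gives the threshold under optimal sharing.

**Theorem 2 (Threshold under a Total Budget):** Let Assumptions 1–2 hold, with rates chosen independently of the data subject to $\frac1n\sum_iR_i\le R$, where $R>0$.

(i) If $\lambda\phi_4(R)\le1$, every scheme has $\mathrm E[\mathrm{err}]\to1/2$ along some admissible sequence.

(ii) If $\lambda\phi_4(R)>1$, there are $\eta>0$ and a scheme with $\limsup\mathrm E[\mathrm{err}]\le1/2-\eta$ along every admissible sequence.

Both lower bounds follow from a statement about a single quantizer. Write
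$$A(x)=xx^{\mathsf T}-I_N,\qquad (K\boxtimes K)_{ijkl}=K_{ik}K_{jl}+K_{il}K_{jk}.$$
For *jointly* Gaussian standard vectors with cross-covariance $K$, Wick's formula reads $\mathrm E[A(x)\otimes A(x')]=K\boxtimes K$. This formula survives arbitrary quantization once a faint noisy copy of $x$ is revealed.

**Theorem 3 (Wick Formula for Arbitrary Quantizers):** For each $\epsilon>0$ there is a sequence $\delta_N\to0$ with the following property. Let $x\sim\mathcal N(0,I_N)$, let $R\ge0$, and let $M$ be any randomized function of $x$ with at most $2^{RN}$ values. Then there are $t\in(0,\epsilon]$ and a matrix-valued function $K$ of
$$M^+=(M,\;tx+\sqrt t\,g),\qquad g\sim\mathcal N(0,I_N)\text{ independent},$$
such that $0\preceq K\preceq I_N$, $|K|^2\le N\phi_2(R+\epsilon)$, and
$$\big|\mathrm E\big[\psi\,(A(x)\otimes A(x')-K\boxtimes K)\big]\big|\le\delta_NN,\tag{1}$$
$$\big|\mathrm E\big[\psi\,(A(x)\otimes A(x)-I\boxtimes I)\big]\big|\le\delta_NN.\tag{2}$$
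Here $x'$ is a conditionally independent copy of $x$ given $M^+$, and $\psi$ is any measurable function of $(M^+,x,x')$ with values in $[-1,1]$.

**Remark 1 (Relation to Inner-Product Quantization):** Theorem 3 extends the converse of [5] to the quadratic kernel that drives [3]. Let independent standard Gaussian vectors $x,\tilde x$ be encoded separately at rate $R$. Then every estimate of $(x^{\mathsf T}\tilde x)^2/N$ has mean squared error at least $2(1-\phi_2(R)^2)-o(1)$.

Indeed, $(x^{\mathsf T}\tilde x)^2-N$ differs from $h=\langle A(x),A(\tilde x)\rangle$ by $O(\sqrt N)$ in $L^2$, and $\mathrm Eh^2\sim2N^2$. By (1) with $\psi=1$ and identity (7) below, the conditional mean of $h$ given both augmented messages has second moment at most $2N^2\phi_2(R+\epsilon)^2+o(N^2)$.

## III. Application to Wireless Communications

Suppose that each user may return $bp$ bits to a base station with $p$ antennas, so that $R=b/T$. As soon as $T\ge b/R_2^*$, the argument of $\mathcal E$ in Theorem 1 equals
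$$\tfrac12c_0(a_*\theta b)^2,\qquad a_*=\phi_2(R_2^*)/R_2^*\approx0.5646.$$
It no longer depends on $T$. Any fixed number of further channel acquisitions is then useless, however the users process them. Optimizing over fixed $T$, the critical message length for non-trivial grouping is asymptotically
$$\frac{\sqrt2}{a_*}\,\frac{p^2}{\sqrt n\,\operatorname{tr}\Delta^2}\approx2.505\,\frac{p^2}{\sqrt n\,\operatorname{tr}\Delta^2}\quad\text{bits per user}.$$

Theorem 1 also measures the room left by [3]. For $T=1$, no scheme at any rate improves on its threshold $\lambda=1$. For $T>1$, the procedure of [3] treats the $nT$ vectors as separate users and averages the eigenvectors afterwards. By [3, Theorem 2], its isolated eigenvalue appears when $c_0T\theta^2>2$, that is, when $\lambda>T$. The optimal *quantized* threshold is lower whenever $\phi_2(R)^2>1/T$. For $T=10$, a rate of $0.57$ bits per entry suffices for this.

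Finally, the two budgets call for different designs. With equal rates below $R_2^*$, our scheme projects every channel on a common subspace of dimension $pR/R_2^*$. With a total budget below $R_4^*$, it keeps all dimensions and polls a fraction $R/R_4^*$ of the users. At $R=1/2$, this lowers the threshold on $\lambda$ from about $12.5$ to about $5.1$.

## IV. Concluding Remarks

We have obtained the exact trade-off between feedback and clustering error for two balanced classes at the scale identified in [3]. A known invertible average covariance other than $I_p$ is covered by whitening, with Assumption 1 imposed on the whitened difference.

The lower bounds are worst-case over $\Delta$, so structured families such as angular models may be easier. The scheme attaining Theorem 1 uses random codebooks and an exhaustive search, and is not claimed to be efficient. Interactive feedback, and $T$ growing with $p$, remain open.

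## Appendix A: Proof of Theorem 3

Call a random tensor $V$ *$c$-bounded* if $\mathrm E\langle V,e\rangle^2\le c|e|^2$ for all deterministic $e$. Applying Cauchy–Schwarz to each entry of another random tensor $W$ gives
$$|\mathrm E[V\otimes W]|^2\le c\,\mathrm E|W|^2.\tag{3}$$
The Hermite tensors $x$, $A(x)$ and
$$A_3(x)_{jkl}=x_jx_kx_l-x_j\delta_{kl}-x_k\delta_{jl}-x_l\delta_{jk}$$
are $6$-bounded, and so are their conditional expectations.

**Step 1: choice of $t$.** Let $u,\Sigma,\kappa$ be the mean, covariance and third central moment tensor of $x$ given $M^+$. Realize $\sqrt t\,g$ as a Brownian motion in $t$. Stochastic localization [10], [11], applied conditionally on $M$, gives
$$d\Sigma=\kappa[d\beta_t]-\Sigma^2dt$$
for a Brownian motion $\beta$. All coefficients have moments of every order, uniformly in $t$. Taking traces yields $\mathrm E\int_0^\epsilon|\Sigma|^2dt\le N$.

The function $f(\Sigma)=(N+|\Sigma|^2)^{1/2}$ has gradient $\Sigma/f$ and Hessian at least $N/f^3$. By Itô's formula, its drift is at least
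$$\frac{N|\kappa|^2}{2f^3}-\frac{\operatorname{tr}\Sigma^3}{f}\ge\frac{N|\kappa|^2}{2f^3}-|\Sigma|^2.$$
Since $\sqrt N\le f\le\sqrt N+\operatorname{tr}\Sigma$, we obtain $\mathrm E\int_0^\epsilon|\kappa|^2f^{-3}dt\le4$. We may thus fix $t\in(0,\epsilon]$ with
$$\mathrm E\big[|\Sigma|^2/N+|\kappa|^2f^{-3}\big]\le5/\epsilon.$$

Put $D=I-\Sigma$ and fix $\eta>0$. By Markov's inequality, for some $L=L(\epsilon,\eta)$, the event
$$\mathcal G=\{|\Sigma|^2\le LN,\ |D|^2\le LN,\ |\kappa|^2\le LN^{3/2}\}$$
has probability at least $1-\eta$. Implied constants below depend only on $\epsilon$ and $\eta$. Until Step 6, $\psi$ vanishes outside $\mathcal G$.

**Step 2: passing to conditional means.** Let $\xi=x-u$ and $a=\mathrm E[A(x)|M^+]=uu^{\mathsf T}-D$. Then
$$A(x)-a=u\xi^{\mathsf T}+\xi u^{\mathsf T}+\xi\xi^{\mathsf T}-\Sigma.$$
Given $(M^+,x')$, the mean of $\psi\xi$ has norm at most $\|\Sigma\|^{1/2}$. The mean of $\psi\xi\xi^{\mathsf T}$ lies between $-\Sigma$ and $\Sigma$, so its Euclidean norm is at most $|\Sigma|$. Hence $W=\mathrm E[\psi(A(x)-a)|M^+,x']$ satisfies $\mathrm E|W|^2=O(N^{3/2})$.

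By (3) with $V=A(x')$, replacing $A(x)$ by $a$ in (1) costs $O(N^{3/4})$. The same argument with $V=a$ then replaces $A(x')$ by $a$. After conditioning, we may take $\psi$ to be a function of $M^+$.

**Step 3: an exact identity.** The tensor $b=\mathrm E[A_3(x)|M^+]$ has entries
$$b_{jkl}=u_ju_ku_l-u_jD_{kl}-u_kD_{jl}-u_lD_{jk}+\kappa_{jkl}.$$
Using $uu^{\mathsf T}=a+D$, one finds
$$a_{ij}a_{kl}-(D\boxtimes D)_{ijkl}=u_ib_{jkl}-u_i\kappa_{jkl}-D_{ij}a_{kl}+a_{ik}D_{jl}+a_{il}D_{jk}.\tag{4}$$
Apply (3) with $(V,W)$ equal to $(b,\psi u)$, $(u,\psi\kappa)$ and $(a,\psi D)$. This gives
$$|\mathrm E[\psi(a\otimes a-D\boxtimes D)]|=O(N^{3/4}).$$
Identity (4) also holds for conditioning on $x$ itself, where $u=x$, $D=I$ and $\kappa=0$. The same estimates then prove (2), for every weight.

**Step 4: averaging $D$.** We use a spectral form of weak regularity [12]. Let $d=D1_{\mathcal G}/\sqrt N$ and $\delta=\eta/L$. Let $P$ project on the eigenvectors of $\mathrm E[d\otimes d]$ with eigenvalues above $\delta$. Its rank is at most $L/\delta$.

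Partition $\mathcal G$ into $m=O(1)$ cells on each of which $Pd$ has diameter at most $\sqrt\delta$, and add the cell $\mathcal G^c$. A bar denotes conditional expectation given the cell. Treating the ranges of $P$ and $I-P$ separately shows that $d-\bar d$ is $4\delta$-bounded. Two uses of (3) give
$$|\mathrm E[\psi(D\boxtimes D-\bar D\boxtimes\bar D)]|\le8\sqrt\eta\,N.$$

**Step 5: the rate constraint.** Let $\mathcal C\subset\mathcal G$ be a cell of probability at least $\pi_0=\eta/m$, and let $\Gamma=\mathrm E[xx^{\mathsf T}|\mathcal C]$. This matrix is invertible, $\bar\Sigma\preceq\Gamma$, and $|\Gamma-I|=O(1)$ by (3). On $\mathcal C$ define
$$K=I-\Gamma^{-1/2}\bar\Sigma\,\Gamma^{-1/2}.$$
Then $0\preceq K\preceq I$ and $|K-\bar D|=O(1)$. Replacing $\bar D$ by $K$ on such cells therefore costs $O(\sqrt N)$.

Let $\iota$ be the information density between $x$ and $M^+=(M,Y)$. The Gaussian maximum-entropy bound and concavity of $\ln\det$ give
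$$\mathrm E[\iota|\mathcal C]\ge\tfrac12\operatorname{tr}(\Gamma-I)-\tfrac12\ln\det\bar\Sigma\ge-\tfrac12\ln\det(I-K).$$
On the other hand,
$$\iota\le\ln\frac{p(Y|x)}{p(Y)}+\ln\frac1{\mathrm P(M|Y)}.$$
The first term has mean at most $N\epsilon/2$ and variance at most $N$. Also $\mathrm E[1/\mathrm P(M|Y)]\le2^{RN}$. By Cauchy–Schwarz and Jensen, for large $N$,
$$\mathrm E[\iota|\mathcal C]\le N\epsilon/2+\sqrt{N/\pi_0}+\ln(2^{RN}/\pi_0)\le(R+\epsilon)N\ln2.$$
Following [5], write the eigenvalues of $K$ as $1-4^{-r_j}$. Then $\sum_jr_j\le N(R+\epsilon)$, whence
$$|K|^2\le\sum_j\phi_2(r_j)\le N\phi_2(R+\epsilon).$$

**Step 6: conclusion.** Set $K=0$ on the union $\mathcal B$ of the remaining cells, which has probability at most $2\eta$. For a general weight, (3) bounds the contribution of $\mathcal B$ by
$$(6\,\mathrm E[1_{\mathcal B}|A(x')|^2])^{1/2}\le C\eta^{1/4}N,$$
with $C$ absolute. All estimates are uniform in $M$, $R$ and $\psi$. Letting $\eta\to0$ sufficiently slowly with $N$ proves (1). ∎

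## Appendix B: Two Lemmas on the Unquantized Model

Let $\gamma=\mathcal N(0,I_N)$ and, for $m\in\mathbb R^n$, define
$$H(x)=\sum_{t=1}^T\big(x^{(t)}x^{(t)\mathsf T}-I_p\big),\qquad B(m)=\theta p^{-3/2}\sum_jm_jH(x_j).$$

**Lemma 1 (Linear Statistics):** Let Assumption 1 hold, except possibly for $\operatorname{tr}\Delta=0$. With probability tending to one, uniformly over $m\in[-2,2]^n$,
$$\|B(m)\|=O(p^{-1/2}),\quad\tfrac T2\langle B(m),\Delta\rangle=\tfrac\lambda nm^{\mathsf T}y+o(1),\quad\tfrac T2|B(m)|^2=\tfrac\lambda n|m|^2+o(1).$$
Moreover, let $B$ be deterministic and symmetric with $\|B\|=O(p^{-1/2})$. Given $y_i$, the law of $\frac12\langle B,H(x_i)\rangle$ is at vanishing bounded-Lipschitz distance from $\mathcal N(\frac T2y_i\langle B,\Delta\rangle,\frac T2|B|^2)$.

*Proof:* Condition on $y$ and write $H_j=H(x_j)$. The first claim follows from the standard bound $\|\sum_{j,t}x_j^{(t)}x_j^{(t)\mathsf T}\|=O(p)$. The second holds because $\langle H_j,\Delta\rangle$ has mean $Ty_j|\Delta|^2$ and variance $O(\sqrt p)$.

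For the third, $|H_j|^2/p^2\to T$ in $L^1$. Let $\Phi$ be the matrix $(\langle H_j,H_k\rangle)_{j,k}$ with its diagonal removed. The operator $V_j=\mathrm E[H_j\otimes H_j]$ is the sum of a covariance operator of bounded norm and a rank-one operator of norm $O(\sqrt p)$. Thus $\operatorname{tr}V_j^2$ and $\operatorname{tr}V_j^4$ are $O(p^2)$. Gaussian hypercontractivity then gives $\mathrm E\Phi_{jk}^4=O(p^4)$.

In $\mathrm E\operatorname{tr}\Phi^4$, a term with four distinct indices equals $\operatorname{tr}(V_iV_jV_kV_l)=O(p^2)$. The other $O(p^3)$ terms are $O(p^4)$ each. Hence $\|\Phi\|=O_{\mathrm P}(p^{7/4})=o_{\mathrm P}(p^2)$, which proves the third claim.

Finally, $\frac12\langle B,H(x_i)\rangle$ is, after centering, a sum of independent centered chi-squares with weights $O(p^{-1/2})$. Its variance is $\frac T2|B|^2+o(1)$ because $|B\Delta|\to0$. Lyapunov's theorem concludes. ∎

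For the lower bounds we draw $\Delta$ at random. Let $\Delta_0$ be a centered Gaussian traceless symmetric matrix with variance $\sigma^2=2\theta p^{-3/2}$ in each orthonormal direction. Let $\Pi$ be its law conditioned on the convex set
$$\mathcal D=\{\Delta:\|\Delta\|\le3\sqrt\theta\,p^{-1/4}\}.$$
The usual GOE bound gives $\|\Delta_0\|\le2.5\sqrt\theta\,p^{-1/4}$ outside an event of probability $e^{-cp}$. Under $\Pi$, we have $|\Delta|^2/\sqrt p\to\theta$ in probability.

We shall use the Bakry–Émery bound: under an $s^{-2}$-strongly log-concave law on a convex set, a $1$-Lipschitz function has variance and sub-Gaussian variance proxy at most $s^2$.

Let $L_\Delta$ be the density of $\mathcal N(0,I+\Delta)^{\otimes T}$ relative to $\gamma$. As in covariance testing [13], a Gaussian integral gives, for $\|\Delta\|,\|\Delta'\|=O(p^{-1/4})$,
$$\ln\mathrm E_\gamma[L_\Delta L_{\Delta'}]=-\tfrac T2\ln\det(I-\Delta\Delta')=\tfrac T2\langle\Delta,\Delta'\rangle+\tfrac T4\operatorname{tr}[(\Delta\Delta')^2]+O(p^{-1/2}).\tag{5}$$

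**Lemma 2 (Predictive Density):** Let $\Delta\sim\Pi$, fix a user $i$, and put $\mathcal X=(y_j,x_j)_{j\ne i}$.

(a) The relative entropy of the law of $\mathcal X$ with respect to its law under $\Delta=0$ is $O(n)$.

(b) Let $f_\pm(\cdot\,;\mathcal X)$ be the density, relative to $\gamma$, of $x_i$ given $\mathcal X$ and $y_i=\pm1$. Let $B=\theta p^{-3/2}\sum_{j\ne i}y_jH(x_j)$. For an independent $x\sim\gamma$,
$$f_\pm(x;\mathcal X)=\exp\big(\pm\tfrac12\langle B,H(x)\rangle-\lambda/2\big)+o_{\mathrm P}(1).\tag{6}$$

*Proof:* (a) By Jensen, the entropy is at most $\ln\mathrm E_{\Pi\otimes\Pi}(\mathrm E_\gamma L_\Delta L_{\Delta'})^{n-1}$. On $\mathcal D^2$ the quartic term in (5) is bounded. The variable $\langle\Delta,\Delta'\rangle$ is centered and $O(p^{1/4})$-Lipschitz, hence sub-Gaussian with proxy $O(1/p)$. This gives the bound $O(n+n^2/p)=O(n)$.

(b) We work on the event of Lemma 1 and its proof. We may also assume $\operatorname{tr}B=o(\sqrt p)$, since $\mathrm E|\operatorname{tr}B|=O(1)$. The traceless part $B_0$ of $B$ then satisfies $|B-B_0|\to0$.

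The log-likelihood of $\Delta$ given $\mathcal X$ has gradient $B/\sigma^2$ at zero and Hessian of norm $O(p)$ on $\mathcal D$. The posterior is therefore $\nu\propto e^v\nu_0$. Here $\nu_0$ is the law of $B_0+\Delta_0$ conditioned on $\mathcal D$, and
$$\|\nabla^2v\|=O(p),\qquad|\nabla v|=O(p^{5/4}).$$
Since $p=o(\sigma^{-2})$, each $\nu_s\propto e^{sv}\nu_0$ with $s\in[0,1]$ is $(2\sigma^2)^{-1}$-strongly log-concave. For $1$-Lipschitz $h$,
$$|\partial_s\nu_s(h)|=|\operatorname{Cov}_{\nu_s}(h,v)|=O(\sigma^2p^{5/4})=o(1).$$
The conditioning in $\nu_0$ removes exponentially small mass. Thus $\nu$ has mean $B+o(1)$ in Euclidean norm, and lies at Wasserstein-$1$ distance $O(1)$ from $\Pi$.

The function $\operatorname{tr}[(\Delta\Delta')^2]$ is bounded and $O(p^{-1/4})$-Lipschitz on $\mathcal D^2$. Its mean under $\Pi\otimes\Pi$ is $O(1/p)$, because $\mathrm E[\Delta_0X\Delta_0]=\sigma^2(\frac12-\frac1p)X$ for traceless symmetric $X$. Its variance also vanishes. By the Wasserstein bound, it tends to zero in $L^1(\nu\otimes\nu)$.

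Under $\nu\otimes\nu$, the variable $\langle\Delta,\Delta'\rangle$ has mean $|B|^2+o(1)$ and sub-Gaussian proxy $O(1/p)$. Since $f_\pm=\int L_{\pm\Delta}\,d\nu$, formula (5) yields $\mathrm E_\gamma f_\pm^2\to e^\lambda$.

The same computation gives $\mathrm E_\gamma[f_\pm L_{\pm B}]\to e^\lambda$ and $\mathrm E_\gamma L_{\pm B}^2\to e^\lambda$. In these cases the quartic term vanishes simply because $\|B\|=O(p^{-1/2})$. Hence $f_\pm-L_{\pm B}\to0$ in $L^2(\gamma)$.

Finally, expanding the Gaussian density and using $|B^2|\to0$,
$$\ln L_{\pm B}(x)=\pm\tfrac12\langle B,H(x)\rangle-\tfrac T4|B|^2+o_{\mathrm P}(1).\qquad∎$$

## Appendix C: Proofs of the Lower Bounds

It suffices to bound the Bayes risk under $\Pi$, since $\Pi$ concentrates on admissible matrices. For the Bayes risk, the shared randomness can be fixed at a nearly optimal value.

Fix $\epsilon>0$ and apply Theorem 3 to each encoder, obtaining $M_j^+$ and $K_j$. Write $\varphi_j=\phi_2(R_j+\epsilon)$. We give the decoder every $M_j^+$. We also give it the labels on a list $U$ of independent uniform indices, whose length is uniform on $\{0,\dots,\lfloor\sqrt n\rfloor\}$. Call this information $\mathcal F$, and set
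$$m_j=\mathrm E[y_j|\mathcal F],\qquad s=\frac\lambda n\sum_j\varphi_j\,\mathrm Em_j^2.$$

**Proposition 1 (Cavity Bound):** Uniformly in $i$,
$$\mathrm Em_i^2\le F(\varphi_is)+o(1),\qquad\mathrm E|m_i|\le1-2Q(\sqrt{\varphi_is})+o(1).$$

*Proof:* Fix any sequence of indices $i$ and an integer $r\ge2$. Let $\mathcal F_i$ consist of $(M_j^+)_{j\ne i}$, $U$, and the labels on $U\setminus\{i\}$.

**Step 1: replicas.** Draw $\mathcal X^a=(y_j^a,x_j^a)_{j\ne i}$, for $a=1,\dots,r$, independently from the posterior of $\mathcal X$ given $\mathcal F_i$. Each has the same marginal law as $\mathcal X$. Put $w_j=(M_j^+,x_j^1,\dots,x_j^r)$.

Let $\mathbb P$ be the resulting law, and $\mathbb P_0$ the law of the same construction in the model $\Delta=0$. Under $\mathbb P_0$, the $w_j$ are independent of each other, of $U$ and of the labels. Denote their laws by $\pi_j$, and define $\pi_i$ likewise. Independently of everything else, draw $w=(M_i^+,x^1,\dots,x^r)\sim\pi_i$. We write $\mathrm E_w$ for integration over $w$ alone.

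Let $\mathcal L$ be the likelihood ratio of $\mathcal X$ between the two models, and $\mathcal L'$ that of $\mathcal F_i$. Then
$$\frac{d\mathbb P}{d\mathbb P_0}=(\mathcal L')^{1-r}\prod_a\mathcal L(\mathcal X^a).$$
Since $\mathrm E_{\mathbb P}\ln\mathcal L'\ge0$, Lemma 2(a) gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)=O(n)$.

Call $U$, all replica labels and $(w_k)_{k<j}$ the *past* of $j$. Let $e_j$ be the mean relative entropy, with respect to $\pi_j$, of the law of $w_j$ given its past. The chain rule gives $\sum_je_j=O(n)$.

**Step 2: products of kernel entries.** Split each matrix $K$ into $p\times p$ blocks $K^{st}$ and put
$$\chi_j=N^{-2}\sum_{s,t,s',t'}\langle K_j^{st},K_i^{s't'}\rangle^2.$$
By Cauchy–Schwarz, $0\le\chi_j\le\varphi_i\varphi_j$. Let $\chi_j^{ab}=\chi_j$ for $a\ne b$, let $\chi_j^{aa}=1$, and let $h_j^a=\langle H(x_j^a),H(x^a)\rangle$.

Summing diagonal blocks is a linear map of norm $\sqrt T$ that sends $A(x)$ to $H(x)$. Applied to both pairs of indices, it sends $K\boxtimes K$ to $\sum_{s,t}K^{st}\boxtimes K^{st}$. Moreover,
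$$\langle X\boxtimes X,Y\boxtimes Y\rangle=2\langle X,Y\rangle^2+2\operatorname{tr}[(XY^{\mathsf T})^2],\tag{7}$$
and the last term is $O(p)$ for contractions. Theorem 3, applied to users $i$ and $j$, therefore shows that
$$\mathrm E_{\pi_j\otimes\pi_i}\Big[\psi(w_j)\Psi(w)\Big(\frac{h_j^ah_j^b}{2N^2}-\chi_j^{ab}\Big)\Big]\to0,\tag{8}$$
uniformly in $j$ and in complex weights $\psi,\Psi$ of modulus at most one.

**Step 3: a central limit theorem.** Define
$$g_j^a=\tfrac\theta2p^{-3/2}y_j^ah_j^a,\qquad Z^a=\sum_{j\ne i}g_j^a,\qquad S_{ab}=\frac\lambda n\sum_{j\ne i}y_j^ay_j^b\chi_j^{ab}.$$
We claim that, for every $\tau\in\mathbb R^r$,
$$\mathrm E\,\big|\mathrm E_w\exp(\mathrm i\tau^{\mathsf T}Z+\tfrac12\tau^{\mathsf T}S\tau)-1\big|\to0.\tag{9}$$

Write $g_j=\sum_a\tau_ag_j^a$, and let $v_j=O(1/n)$ be the $j$th summand of $\tau^{\mathsf T}S\tau$. Put $\Psi_j=\exp\sum_{k<j}(\mathrm ig_k+v_k/2)$. This is a bounded function of $w$ determined by the past of $j$. By telescoping, the quantity inside the modulus in (9) equals
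$$\sum_j\mathrm E_w\Big[\Psi_j\Big(\mathrm ig_j-\tfrac12(g_j^2-v_j)+O\big(|g_j|^3+|g_j|/n+n^{-2}\big)\Big)\Big].$$
The remainders are negligible, since $\mathrm E|g_j|^3=O(p^{-3/2})$.

For the linear terms, (3) shows that $Y=\mathrm E_w[\Psi_jH(x^a)]$ has $|Y|=O(1)$. Under $\pi_j$, the variable $|\langle H(x_j^a),Y\rangle|$ thus has a bounded exponential moment at some fixed positive parameter. By the entropy inequality, its mean under $\mathbb P$ is $O(1+e_j)$. The linear terms total $O(p^{-1/2})$.

For the quadratic terms, let $X_j=n|\mathrm E_w[\Psi_j(g_j^2-v_j)]|$. Choose $\psi$ in (8) to cancel the phase. This shows that $\mathrm E_{\pi_j}X_j\le\omega_p^2$ for every past and every $j$, for some $\omega_p\to0$. The event $\{X_j>\omega_p\}$ thus has $\pi_j$-probability at most $\omega_p$, and data processing gives
$$\mathbb P(X_j>\omega_p)\le\frac{e_j+\ln2}{\ln(1/\omega_p)}.$$
The average over $j$ of the right side vanishes. Also $X_j\le C+Cp^{-2}\sum_a|H(x_j^a)|^2$, which is bounded in $L^2(\mathbb P)$. Hence $\frac1n\sum_j\mathrm EX_j\to0$, proving (9).

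**Step 4: identifying the covariance.** We use the pinning argument of [14], [15]. Apply the chain rule to the information that successively revealed labels give about one further label. It shows that $I(y_j;y_k|\mathcal F_i)$ has average $O(n^{-1/2})$ over $j,k\ne i$. By Pinsker's inequality,
$$n^{-2}\sum_{j,k\ne i}\mathrm E|\operatorname{Cov}(y_j,y_k|\mathcal F_i)|\to0.$$
Let $\mu_j=\mathrm E[y_j|\mathcal F_i]$. The $\chi_j$ are bounded and determined by $(\mathcal F_i,M_i^+)$. A conditional variance computation therefore gives $S_{ab}=c+o_{\mathrm P}(1)$ for $a\ne b$, where
$$c=\frac\lambda n\sum_{j\ne i}\chi_j\mu_j^2\ \le\ \bar c=\frac{\lambda\varphi_i}n\sum_{j\ne i}\varphi_j\mu_j^2.$$
Also $S_{aa}\to\lambda$. The variable $\bar c$ does not depend on $w$, and $\mathrm E\bar c\le\varphi_is$ because $\mathcal F_i\subset\mathcal F$.

With fresh independent standard normals $G_0,\dots,G_r$, set
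$$\tilde Z^a=Z^a+\sqrt{\bar c-c}\,G_0+\sqrt c\,G_a.$$
Pass to a subsequence on which $\bar c$ converges in law to some $c_\infty$. Integrating out the new normals and using (9), we find that $(\tilde Z^a)_{a\le r}$ converges in law to $(\sqrt{c_\infty}G_0+\sqrt\lambda G_a)_{a\le r}$, with $c_\infty$ independent of the normals.

**Step 5: the posterior of $y_i$.** Let $f_\pm^a=f_\pm(x^a;\mathcal X^a)$ and $\ell_\pm=\mathrm E[f_\pm^a|\mathcal F_i,M_i^+]$. In the original model, $\ell_\pm$ is the density of $M_i^+$ given $\mathcal F_i$ and $y_i=\pm1$, relative to its law under $\Delta=0$.

For $\zeta(z)=z^2$ or $\zeta(z)=|z|$, the function
$$\Xi(z_+,z_-)=\frac{z_++z_-}2\,\zeta\Big(\frac{z_+-z_-}{z_++z_-}\Big)$$
is convex and Lipschitz on $[0,\infty)^2$. Since $\mathrm P(i\in U)\to0$, Bayes' rule gives $\mathrm E\zeta(m_i)=\mathrm E\,\Xi(\ell_+,\ell_-)+o(1)$.

The variables $\tilde f_\pm^a=f_\pm^a\exp(\pm(\tilde Z^a-Z^a)-\bar c/2)$ also have conditional mean $\ell_\pm$. By Jensen,
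$$\mathrm E\,\Xi(\ell_+,\ell_-)\le\mathrm E\,\Xi\Big(\frac1r\sum_a\tilde f_+^a,\ \frac1r\sum_a\tilde f_-^a\Big).$$
By (6) and Step 4, the $\tilde f^a_\pm$ converge jointly in law to
$$e^{\pm\sqrt{c_\infty}G_0-c_\infty/2}\;e^{\pm\sqrt\lambda G_a-\lambda/2}.$$
They are nonnegative and have mean one, as do their limits, so they are uniformly integrable.

Let $p\to\infty$ and then $r\to\infty$. The averages of the second factors tend to one in $L^1$, and we obtain
$$\limsup\mathrm E\zeta(m_i)\le\mathrm E\,\zeta\big(\tanh(c_\infty+\sqrt{c_\infty}\,G)\big).$$
The right side is $\mathrm EF(c_\infty)$ or $\mathrm E[1-2Q(\sqrt{c_\infty})]$. Both functions of $c_\infty$ are increasing and concave, so Jensen and $\mathrm E\bar c\le\varphi_is$ conclude. ∎

*Proof of Theorem 1(i):* The labels on $U$ fix the global sign of any estimate at an expected cost $o(1)$. Proposition 1 thus gives
$$\mathrm E[\mathrm{err}]\ge\frac1n\sum_i\frac{1-\mathrm E|m_i|}2-o(1)\ge\frac1n\sum_iQ(\sqrt{\varphi_is})-o(1),\tag{10}$$
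$$s\le\frac\lambda n\sum_i\varphi_iF(\varphi_is)+o(1).\tag{11}$$
If all $\varphi_i=\varphi$, then (11) implies $\limsup\varphi s\le s_*(\lambda\varphi^2)$. Insert this in (10) and let $\epsilon\to0$. ∎

*Proof of Theorem 2(i):* The definitions give $\phi_2^2\le\phi_4$. By concavity of $\phi_4$,
$$\frac1n\sum_i\varphi_i^2\le\bar\varphi:=\phi_4(R+\epsilon).$$
Concavity of $F$ gives $\varphi_iF(\varphi_is)\le F(\varphi_i^2s)$, so (11) implies $s\le\lambda F(\bar\varphi s)+o(1)$. Hence $\limsup s\le s_*(\lambda\bar\varphi)/\bar\varphi$. If $\lambda\phi_4(R)\le1$, this bound vanishes as $\epsilon\to0$, and (10) concludes. ∎

## Appendix D: Proofs of the Upper Bounds

**Step 1: the encoder.** Let $\alpha$ attain $\phi_2(R)$, and set $p'=\lfloor\alpha p\rfloor$ and $N'=Tp'$. All users apply a common Haar rotation to each observation and keep its first $p'$ coordinates. Call the result $x_i'\in\mathbb R^{N'}$, and let $\Delta'$ be the corresponding corner of the rotated $\Delta$.

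The rotated matrix is isotropic among traceless symmetric matrices, so $\mathrm E|\Delta'|^2\sim\alpha^2|\Delta|^2$. Since $|\Delta'|$ is a $2$-Lipschitz function on $SO(p)$, concentration gives $|\Delta'|^2/|\Delta|^2\to\alpha^2$ in probability.

Fix $0<\rho<1-4^{-R/\alpha}$. We simulate the channel $z=\sqrt\rho\,x'+\sqrt{1-\rho}\,g$ by rejection sampling, in the spirit of [16]. Let $\iota(x',z)$ be its log-density relative to $\mathcal N(0,I_{N'})$. Along the channel,
$$\iota=-\tfrac{N'}2\ln(1-\rho)+\tfrac12(|z|^2-|g|^2).$$
Choose $\tau$ strictly between $-\frac12\ln(1-\rho)$ and $(R/\alpha)\ln2$. As $\operatorname{tr}\Delta'=o(p)$, chi-square concentration gives $\mathrm P(\iota>\tau N')\le e^{-cp}$.

Each user shares with the decoder its own list of $\lfloor2^{RN}\rfloor$ independent standard Gaussian words. It accepts each word with probability $e^{\iota-\tau N'}1\{\iota\le\tau N'\}$. It sends the index of the first accepted word, or an arbitrary index if there is none.

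An accepted word follows the channel conditioned on $\iota\le\tau N'$. Each trial succeeds with probability $e^{-\tau N'}\mathrm P(\iota\le\tau N'|x')$. The simulation error is therefore exponentially small in total variation, jointly over all users.

The decoder thus sees the unquantized model in dimension $p'$ with matrix $\rho\Delta'$. Its parameters are $c_0/\alpha$ and $\rho^2\alpha^{3/2}\theta$, so $\lambda$ is replaced by $\lambda\alpha^2\rho^4$. This can be made arbitrarily close to $\lambda\phi_2(R)^2$. It remains to approach $\mathcal E(\lambda)$ from unquantized data, under the hypotheses of Lemma 1.

**Step 2: a list of candidates.** We use a leave-one-out form of the message passing in [9]. Fix small $\eta,\delta>0$. Let $J$ be the first $\lfloor(1-\eta)n\rfloor$ users, and $J_0$ the first $\lfloor\delta n\rfloor$.

For a guess $v\in\{\pm1\}^{J_0}$ and a set $S\subset J$, let $m^{0,S}$ equal $v$ on $J_0\setminus S$ and zero elsewhere. For $i\in J\setminus S$, define recursively
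$$Z_i^{k,S}=\tfrac12\big\langle B(m^{k,S\cup\{i\}}),H(x_i)\big\rangle,\qquad m_i^{k+1,S}=\tanh Z_i^{k,S},$$
with all other entries zero. The vector $m^{k,S}$ does not depend on the users in $S$.

Take $v=y_{J_0}$. Let $s_0=\lambda\delta$ and $s_{k+1}=(1-\eta)\lambda F(s_k)$. We claim that, in probability, uniformly over $j$ and over $S$ of any bounded size,
$$\tfrac\lambda ny^{\mathsf T}m^{k,S}\to s_k,\qquad\tfrac\lambda n|m^{k,S}|^2\to s_k,\qquad\tfrac1n|m^{k,S}-m^{k,S\cup\{j\}}|^2\to0.$$

This is clear for $k=0$. Assume it at step $k$. Lemma 1, applied to the difference of two weight vectors, gives $Z_i^{k,S}-Z_i^{k,S\cup\{j\}}\to0$ for $i\ne j$. This proves the third claim at step $k+1$.

It also lets us compute $Z_i^{k,S}$ and $Z_j^{k,S}$, up to $o_{\mathrm P}(1)$, from the common matrix $B(m^{k,S\cup\{i,j\}})$, which is independent of both users. By Lemma 1, $y_iZ_i^{k,S}$ and $y_jZ_j^{k,S}$ converge to independent $\mathcal N(s_k,s_k)$ variables. Chebyshev's inequality proves the other two claims.

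Let $\hat y(v)$ have entries $\operatorname{sign}Z_i^{k,\emptyset}$ on $J$ and zero elsewhere. For the correct guess, the same argument gives
$$\tfrac1ny^{\mathsf T}\hat y(v)\to(1-\eta)\big(1-2Q(\sqrt{s_k})\big).$$
Since $s_0>0$, concavity of $F$ implies $s_k\to s_*((1-\eta)\lambda)$.

**Step 3: selection.** The decoder chooses the guess $v$ that minimizes
$$\frac1{n-|J|}\sum_{j\notin J}\exp\Big(-\tfrac14\big\langle B(\hat y(v)),H(x_j)\big\rangle^2\Big).$$
The users outside $J$ are independent of all candidates. By Lemma 1, uniformly in $v$, the conditional mean of this score is
$$q^{-1/2}\exp\Big(-\frac1q\Big(\frac\lambda ny^{\mathsf T}\hat y(v)\Big)^2\Big)+o_{\mathrm P}(1),\qquad q=1+2(1-\eta)\lambda.$$
The leading term is strictly decreasing in the absolute overlap $|y^{\mathsf T}\hat y(v)|/n$.

By Hoeffding's inequality and a union bound over at most $2^{\delta n}$ guesses, all scores are within $\sqrt{\delta/\eta}$ of their conditional means with probability tending to one. The selected candidate therefore has absolute overlap at least that of the correct guess, up to a loss that vanishes with $\delta$, uniformly in $k$.

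Label the users outside $J$ arbitrarily. Choosing $\eta$ small, then $\delta$ small, and then $k$ large proves Theorem 1(ii). ∎

*Proof of Theorem 2(ii):* Let $\alpha$ attain $\phi_4(R)$. Give rate $R/\alpha$ to $\lfloor\alpha n\rfloor$ users and rate zero to the others. Since
$$\alpha\lambda\,\phi_2(R/\alpha)^2\ge\lambda\phi_4(R)>1,$$
Theorem 1(ii) clusters the active users with error bounded away from $1/2$. Label the others at random. ∎
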